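# A Nearly Tight Worst-Case Bound for Cost-Independent Linear and Semidefinite Relaxations in Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

Minimizing the cost of the points misclassified by a hyperplane is an integer programming (IP) problem. It is often replaced by the linear programming (LP) problem of minimizing a sum of deviations. Glover (1993, Theorem 5) justified this step by proving that, under his normalization, the Min Sum LP is a continuous relaxation of the IP once a constant U is large enough. His theorem gives no a priori value for U and no bound on the distance between the two models. It also leaves open whether another relaxation could do substantially better.

Later work has examined particular relaxations. Goldberg and Eckstein (2012) found an exponential gap for the corresponding relaxation of a related voting model. Others have tightened the constants (see Baldomero-Naranjo, Martínez-Merino, and Rodríguez-Chía, 2020) or introduced conic constraints (see Choi, Cepeda, Gómez, and Han, 2025). The IP is hard to approximate (see Arora, Babai, Stern, and Sweedyk, 1997), but hardness cannot account for exponential gaps, since the minimum number of errors can be approximated in polynomial time within a factor linear in the dimension (see Amaldi and Kann, 1998).

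This paper determines how strong a relaxation can be in the worst case, up to logarithmic factors in the exponent. We consider relaxations whose constraints depend arbitrarily on the data, while the misclassification costs enter only the objective, as they do in Glover's model. For polynomially many points with polynomially bounded integer coordinates in dimension $d$, an explicit U gives Glover's relaxation a gap of at most $2^{O(d\log d)}$. Our main result is that, on some data sets of this kind, every cost-independent linear or semidefinite relaxation satisfies

$$\text{size}\times\text{gap}\ \ge\ 2^{\Omega(d/\log d)}.$$

No complexity assumption is used.

We follow the established route from relaxations to sums of squares (see Lee, Raghavendra, and Steurer, 2015, and for the linear case Kothari, Meka, and Raghavendra, 2017). It has recently produced exponential semidefinite bounds for matching (OpenAI, 2026) and constraint satisfaction (Kothari and Lin, 2026); see also arXiv:2612.35578. Those two results start from systems with no *discrete* solution. We need a system with no *real* solution whose inconsistency is nevertheless hard to detect. The nearest precedents we know are the large-coefficient bounds of Raghavendra and Weitz (2017), which reach degree of order $\sqrt n$ in $n$ variables, and of Göös et al. (2022), which reach Sherali–Adams degree $n^{o(1)}$. Our system works at degree of order $n/\log n$, and each of its variables is encoded in $O(\log n)$ dimensions.

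## THE MODELS AND THEIR RELAXATIONS

The data are row vectors $A_i\in\mathbb Z^d$, indexed by groups $G_1$ and $G_2$ of sizes $n_1$ and $n_2$. Let $m=n_1+n_2$. Write $\hat x=(x,b)$, and put $\hat A_i=(-A_i,1)$ for $i\in G_1$ and $\hat A_i=(A_i,-1)$ for $i\in G_2$. Point $i$ is misclassified when $\hat A_i\hat x<0$. Glover's normalization is

$$A_0x=1,\qquad A_0=-n_2\sum_{i\in G_1}A_i+n_1\sum_{i\in G_2}A_i. \tag{N}$$

We assume $A_0\ne0$, which is his condition for a meaningful separation, and put $\hat A_0=(A_0,0)$.

Let $Z$ consist of those $z\in\{0,1\}^m$ for which some hyperplane satisfying (N) correctly classifies every point with $z_i=0$. For costs $h\ge0$, the IP and Min Sum values are

$$\mathrm{IP}(h)=\min_{z\in Z}h\cdot z,\qquad \mathrm{MS}(h)=\min_{A_0x=1}\ \sum_i h_i\max(0,-\hat A_i\hat x).$$

A *relaxation of size* $s\ge1$ is a set $R\supseteq Z$ of the form

$$R=\{z:\ S(z,y)\succeq0\text{ for some }y\text{ with }(z,y)\in\mathcal E\}.$$

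Here $\mathcal E$ is an affine subspace and $S$ is an affine map into the symmetric matrices of order $s$. Arbitrary real coefficients and any number of auxiliary variables are allowed. Diagonal $S$ gives the linear programs with $s$ inequalities. The *gap* of $R$ is the least $\Gamma\ge1$, possibly infinite, such that $\mathrm{IP}(h)\le\Gamma\,h\cdot z$ for all $z\in R$ and $h\ge0$.

Glover's relaxation has size $3m$:

$$R_U=\{z\in[0,1]^m:\ \hat A_i\hat x+Uz_i\ge0\text{ for all }i,\text{ for some }\hat x\text{ satisfying (N)}\}.$$

## THE STRENGTH OF THE LINK BETWEEN THE MODELS

A standard determinant argument makes Glover's theorem quantitative. Let $\delta$ be the largest absolute subdeterminant of the matrix with rows $\hat A_0,\hat A_1,\dots,\hat A_m$. If all coordinates of the data have absolute value at most $B$, Hadamard's inequality gives $\delta\le m^2(B\sqrt{d+1})^{d+1}$.

### Theorem 1

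*For integer data with $A_0\neq0$ and every $U\ge\delta$, the 0–1 points of $R_U$ are exactly $Z$. For all $h\ge0$,*

$$\mathrm{IP}(h)/\delta\le \mathrm{MS}(h)\le\delta\,\mathrm{IP}(h),$$

*and $R_\delta$ has gap at most $\delta^2$. There is also a linear relaxation with gap 1 and size at most $m^d+m$.*

*Proof.* Deleting dependent columns leaves the attainable vectors $(\hat A_i\hat x)_{i\ge0}$ unchanged, so assume full column rank $k\le d+1$. Each choice of signs defines a cell $\{\hat A_0\hat x=1,\ \pm\hat A_i\hat x\ge0\}$, which has a vertex if it is nonempty. A vertex is determined by $\hat A_0$ and $k-1$ other rows, so there are at most $m^d$ vertices in all. By Cramer's rule, each $|\hat A_i\hat x|$ at a vertex is a ratio of subdeterminants. It is therefore zero or lies in $[1/\delta,\delta]$.

Every hyperplane satisfying (N) can be replaced by a vertex without misclassifying any new point. This proves the assertion about $R_U$ and the upper bound on MS. The Min Sum objective is linear and nonnegative on each cell, so it is minimized at a vertex. This proves the lower bound. On $R_\delta$ we have $h\cdot z\ge \mathrm{MS}(h)/\delta$, which bounds the gap. For the last assertion, add the nonnegative orthant to the convex hull of the misclassification vectors of the vertices. ∎

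Thus one may have small size and exponential gap, or exponential size and no gap. The main theorem shows that in the worst case no compromise does much better.

### Theorem 2

*There are constants $c_0,C_0>0$ such that, for every sufficiently large $d$, some data set in $\mathbb Z^d$ has the following properties.*

1. *The groups have equal size, $A_0\ne0$, $m\le d^{C_0}$, and all coordinates have absolute value at most $d^{C_0}$.*
2. *For every relaxation $R$ of size $s$ there is a cost vector $h\in\{0,1\}^m$ with*

$$\mathrm{IP}(h)\ge1,\qquad \inf_{z\in R}h\cdot z\le s\,2^{-c_0d/\log d}.$$

*In particular, size and gap satisfy $s\Gamma\ge2^{c_0d/\log d}$.*

The next four sections give the proof. Throughout, $\ell$ is a sufficiently large integer, and

$$K=\ell^2,\qquad P=K^\ell-1.$$

## A NEARLY CONSISTENT SYSTEM OF EQUATIONS

We first build a sparse integer system that misses real solvability by only $1/P$. It uses local checks on an expander, as in Sipser and Spielman (1996) and Alon and Capalbo (2002). The combination of such checks with a cyclic shift is adapted from Panteleev and Kalachev (2022).

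### Lemma 1

*There are constants $\Delta,\gamma_1>0$ such that, for all large $\ell$, there is a $\Delta$-regular graph on a set $V$ of $\Theta(\ell\log\ell)$ vertices with the following structure. Each vertex owns at most $\Delta/4$ sets of its incident edges, called checks, and:*

1. *Every set of $k\le|V|/2$ vertices has at least $k$ outgoing edges.*
2. *Every set $S$ of at most $\gamma_1|V|$ edges is met in exactly one edge by at least $|S|/(2\Delta)$ checks.*
3. *The group $\mathbb Z/\ell$ acts freely on edges and on checks, preserving membership.*

*Proof.* Let each of $\Delta$ symbols make eight independent uniform choices among $\lfloor\Delta/4\rfloor$ sets, and join the sets chosen. The probability that some $k$ symbols touch at most $4k$ sets is at most

$$\binom\Delta k2^{8k}\left(\frac{8k}{\lfloor\Delta/4\rfloor}\right)^{4k}\le\big(C(k/\Delta)^3\big)^k$$

for an absolute constant $C$. For a small absolute $\gamma_0>0$, these bounds sum to less than 1 over $1\le k\le\gamma_0\Delta$. Fix a family avoiding all these events. If $8k$ choices touch more than $4k$ sets, some set is chosen once. So every nonempty collection of at most $\gamma_0\Delta$ symbols is met exactly once by some set.

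For even $\Delta$, all sufficiently large orders admit $\Delta$-regular graphs whose eigenvalues other than the largest are at most $3\sqrt\Delta$ in absolute value (Friedman, 2008). A random cyclic $\ell$-lift of such a graph on $\nu$ vertices, with $\nu$ large relative to $\Delta$, has new eigenvalues $O(\sqrt\Delta)$ with probability $1-\ell e^{-\Omega(\nu/\Delta^2)}$ (Agarwal, Chandrasekaran, Kolla, and Madan, 2019, Theorem 2 of the arXiv version). Take $\Delta$ a large constant and $\nu=\Theta(\log\ell)$. We obtain a lift with second eigenvalue at most $\gamma_0\Delta/4$, which gives property 1. Place the chosen family at each base vertex and lift it. This gives property 3.

Call a vertex heavy if it meets more than $\gamma_0\Delta$ edges of $S$. The number $k$ of heavy vertices is at most $2|S|/(\gamma_0\Delta)$, which is at most $\gamma_0|V|/4$ for small $\gamma_1$. By the expander mixing lemma they span at most

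$$\tfrac k2\big(\Delta k/|V|+\gamma_0\Delta/4\big)\le|S|/2$$

edges. So at least $|S|/(2\Delta)$ vertices meet $S$ without being heavy. Each owns a check that meets $S$ once. ∎

Let $e^+$ denote the shift of edge $e$. Choose a representative and an integer unknown $\omega_o$ for each edge orbit $o$. Give the $k$th shift of that representative the value $K^k\omega_o$, for $0\le k<\ell$. Require the values to sum to zero on one check from each check orbit. There are fewer check orbits than edge orbits, so there is an integer solution $\omega$ whose entries have greatest common divisor 1.

Let $u^\circ_e\in[0,1)$ be the fractional part of the value of $e$ divided by $P$. Since $K^\ell\equiv1\pmod P$, shifting multiplies these numbers by $K$ modulo 1. Hence

$$\kappa_e=Ku^\circ_e-u^\circ_{e^+},\qquad \kappa_J=\sum_{e\in J}u^\circ_e$$

are integers in $[0,K]$ for every edge $e$ and every check $J$.

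Let $q(e)$ be a chosen endpoint of $e$, and $q(J)$ the owner of $J$. For $\theta=(u,\varphi)$, with $u$ indexed by edges and $\varphi$ by vertices, consider the linear forms

$$\varphi_q-\varphi_{q'}\quad\text{for each edge }qq', \tag{1}$$

$$Ku_e-u_{e^+}-\kappa_e\varphi_{q(e)}\quad\text{for each edge }e, \tag{2}$$

$$\sum_{e\in J}u_e-\kappa_J\varphi_{q(J)}\quad\text{for each check }J. \tag{3}$$

Define the $n\times p$ integer matrix $M$ by letting $M^T\theta$ list these forms. Both $n$ and $p$ are $\Theta(\ell\log\ell)$, and hence less than $K$. Each row and column has $O(1)$ nonzero entries, of absolute value at most $K$.

The forms vanish at $\lambda=(u^\circ,\mathbf 1)$. This vector spans $\ker M^T$, because the vanishing of (1) makes $\varphi$ constant, and (2) then determines $u$. The entries of $\lambda$ generate the group $P^{-1}\mathbb Z$, so some integer vector $c$ has $\lambda\cdot c=1/P$.

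Let $\iota$ be the unit vector at one vertex coordinate. Then $c-\iota/P$ is orthogonal to $\lambda$, so it equals $Mw^*$ for some real $w^*$. Subtracting $\lfloor w^*\rfloor$ from $w^*$ and $M\lfloor w^*\rfloor$ from $c$, we obtain

$$\lambda^TM=0,\quad \lambda\cdot c=1/P,\quad Mw^*=c-\iota/P,\quad w^*\in[0,1)^p,\quad \|c\|_\infty\le K^2. \tag{4}$$

Thus $Mw=c$ has no real solution. The next lemma limits what sparse combinations of its equations can reveal. Let $\Pi$ be the orthogonal projection onto $\ker M$.

### Lemma 2

*There are a constant $\gamma>0$ and positive integer constants $C_1,C_2$ with the following property, where $\tau=K^{-C_2}$. Suppose $v\in\mathbb R^p$ has at most $\gamma p$ nonzero entries, of which $k$ are nonintegral, and that $\|v\|_\infty\le3K^2$ and $\|\Pi v\|_2\le\tau$. Then there is an integer vector $\theta$ such that:*

1. *$v-M^T\theta$ has at most $C_1k$ nonzero entries, each of absolute value at most $K^2$.*
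2. *$(M^T\theta)\cdot w^*$ is within $K^4/P$ of an integer.*

*Proof.* Implied constants depend only on $\Delta$. We choose $C_2$ below in terms of $\Delta$, and then take $\gamma$ small. Write $v=\Pi v+M^T(u,\varphi)$. Each form (1)–(3) is within $\tau$ of the corresponding entry of $v$.

*The vertex variables.* Delete the edges whose entry of type (1) in $v$ is nonzero. Some remaining component has more than half the vertices. Otherwise a union of components would have between a quarter and a half of them, contradicting Lemma 1(1) for small $\gamma$. By the same property, this component misses at most $\gamma p$ vertices.

Subtract a multiple of $\lambda$ so that $\varphi$ vanishes at one vertex of this component. Summing along paths gives $|\varphi_q|\le K\tau$ on the component and $|\varphi_q|\le4K^3$ everywhere. Now restore the deleted edges with integral entries. The enlarged component misses at most $k$ vertices, and on it $\varphi$ is within $K\tau$ of integers.

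*Most edge variables are small.* Put $t_e=Ku_e-u_{e^+}$. By (2), $|t_e|\le K^5$ always, and $|t_e|\le K^3\tau$ with $O(\gamma p)$ exceptions. If $e^{+j}$ is the $j$th shift of $e$, telescoping gives

$$u_e=\sum_{j\ge0}K^{-j-1}t_{e^{+j}}.$$

The terms with $j\ge C_2+2$ contribute at most $K^3\tau$. Therefore $|u_e|\le2K^3\tau$ with $O(C_2\gamma p)$ exceptions. For small $\gamma$, there are at most $\gamma_1|V|$ of these.

*All but $O(k)$ edge variables are nearly integral.* Put $\tau_j=2K^3\tau\Delta^j$. Let $S_j$ be the set of edges with $u_e$ farther than $\tau_j$ from every integer. These sets decrease, and $|S_0|\le\gamma_1|V|$.

By (3), all but $O(k)$ checks have $\sum_{e\in J}u_e$ within $K^3\tau$ of an integer. If such a check meets $S_j$ only in $e$, then $u_e$ is within $K^3\tau+(\Delta-1)\tau_j\le\tau_{j+1}$ of an integer. An edge belongs to at most $\Delta/2$ checks, so Lemma 1(2) gives

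$$|S_{j+1}|\le(1-\Delta^{-2})|S_j|+O(k).$$

At $j=\lceil\Delta^2\ln K\rceil$ we have $|S_j|<1+O(k)$. Thus $|S_j|=O(k)$, including when $k=0$. Also $\tau_j\le K^{C'}\tau$ for an integer $C'$ depending only on $\Delta$. Set $C_2=C'+3$.

*Rounding.* Let $\theta$ be a nearest integer vector to $(u,\varphi)$. Then

$$v-M^T\theta=\Pi v+M^T\big((u,\varphi)-\theta\big)$$

has entries $O(K)$. With $O(k)$ exceptions they are integers of absolute value at most $\tau+K^{2+C'}\tau<1$, and hence zero. Finally, (4) gives $(M^T\theta)\cdot w^*=\theta\cdot c-\theta\cdot\iota/P$, and $|\theta\cdot\iota|\le K^4$. ∎

## THE LIMITS OF SUMS OF SQUARES

Put

$$Q=K^{C_2+7},\qquad D=\left\lfloor\frac{\ell}{5(C_2+7)}\right\rfloor,\qquad W=\mathbb Z\cap(-Q/2,Q/2].$$

Then $Q^{5D}\le P+1$. For $w\in\mathbb Z^p$, let $f(w)$ count the violated equations of $Mw=c$. A function on $W^p$ has *degree at most $D$* if it is a sum of functions that each depend on at most $D$ coordinates.

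Although $f\ge1$, sums of squares of this degree and of moderate magnitude certify only an exponentially small bound. The proof adapts the equivalence-class argument of Grigoriev (2001) and Schoenebeck (2008), adding a continuous Gaussian coordinate.

### Lemma 3

*Let $\beta\ge1$, and let $g$ be a sum of squares of real functions of degree at most $D$. If $g\le\beta$ and $|f-\varepsilon-g|\le\beta Q^{-5D}$ on $W^p$, then $\varepsilon\le2\beta K^{-D}$.*

*Proof.* Write $\chi(t)=\exp(2\pi\sqrt{-1}\,t)$ and identify $W^p$ with $(\mathbb Z/Q)^p$. Its characters are $\chi(\xi\cdot w)$ for $\xi\in(Q^{-1}\mathbb Z/\mathbb Z)^p$. Let $\Xi_k$ be the set of frequencies with at most $k$ nonzero entries. Functions of degree at most $k$ have their frequencies in $\Xi_k$, and $|\Xi_k|\le Q^{2k}$.

*A linear functional.* Put $\rho=\tau/6$. Call $v\in\mathbb R^p$ *short* if it has at most $2C_1D$ nonzero entries, $\|v\|_\infty\le K^2$, and $\|\Pi v\|_2\le2\rho$. For large $\ell$ we have $6C_1D\le\gamma p$, so Lemma 2 yields two facts.

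(a) If a signed sum of at most three short vectors is integral, then its projection is zero and its inner product with $w^*$ is within $K^4/P$ of an integer.

(b) If a sum of two short vectors has at most $2D$ nonintegral entries and a projection of norm at most $2\rho$, then it is congruent modulo $\mathbb Z^p$ to a short vector with the same projection.

If $\xi\in\Xi_{2D}$ has a short representative, let $v(\xi)$ be one of least Euclidean norm. By (a), all its short representatives have the same projection.

Put $\sigma=\rho/K$. Let $Y$ be $w^*$ plus a centered Gaussian vector in $\ker M$ with standard deviation $1/(4\pi\sigma)$ in every direction. Define

$$\psi(\xi)=\mathbb E\,\chi(v(\xi)\cdot Y)=\chi(v(\xi)\cdot w^*)\exp\!\big(-\|\Pi v(\xi)\|^2/(8\sigma^2)\big),$$

with $\psi(\xi)=0$ when there is no short representative. For real $F$ of degree at most $2D$, set

$$\Lambda(F)=\mathrm{Re}\sum_{\xi\in\Xi_{2D}}\hat F(\xi)\psi(\xi).$$

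Then

$$\Lambda(1)=1,\qquad|\Lambda(F)|\le Q^{4D}\max|F|. \tag{5}$$

*The functional is almost nonnegative on squares.* Let $\mu$ be the square root of the centered Gaussian density on $\ker M$ with standard deviation $\sigma$. For $y'\in\ker M$,

$$\int\mu(y)\mu(y-y')\,dy=\exp\!\big(-\|y'\|^2/(8\sigma^2)\big).$$

Let $\mu_0$ equal $\mu$ on the ball $\mathcal B$ of radius $\rho$ about the origin, and zero elsewhere. The Gaussian tail bound gives $\|\mu-\mu_0\|_2^2\le2^{p/2}e^{-K^2/4}\le P^{-2}$. Replacing $\mu$ by $\mu_0$ therefore changes the integral by at most $2/P$.

On $\Xi_D\times\mathcal B$, declare $(\xi,y)\sim(\xi',y')$ when $\xi-\xi'$ has a short representative with projection $y-y'$. This relation is reflexive and symmetric, and it is transitive by (b). By (a), a class contains at most one pair with any given first entry. Let $\nu(\zeta,y)$ be the size of the class of $(\zeta,y)$. For $\xi\in\Xi_D$, define

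$$\Psi_\xi(\zeta,y)=\nu(\zeta,y)^{-1/2}\,\mu_0(y_1)\,\chi(v(\xi-\zeta)\cdot w^*)$$

if that class contains a pair $(\xi,y_1)$, and $\Psi_\xi(\zeta,y)=0$ otherwise.

Consider $\langle\Psi_\xi,\Psi_{\xi'}\rangle=\sum_\zeta\int\Psi_\xi\overline{\Psi_{\xi'}}\,dy$. It vanishes if $\xi-\xi'$ has no short representative. Otherwise, by (a), the phase of each nonzero integrand is within $2\pi K^4/P$ of $\chi(v(\xi-\xi')\cdot w^*)$.

To integrate the absolute values, substitute $y_1=y+\Pi v(\xi-\zeta)$ for each $\zeta$. Each contributing $y_1$ arises from exactly $\nu(\xi,y_1)$ values of $\zeta$, which cancels the factor $1/\nu$. The result is

$$\int\mu_0(y_1)\,\mu_0\big(y_1-\Pi v(\xi-\xi')\big)\,dy_1\le1.$$

It follows that $|\langle\Psi_\xi,\Psi_{\xi'}\rangle-\psi(\xi-\xi')|\le K^5/P$. Gram matrices are positive semidefinite. Hence, by Cauchy–Schwarz and Parseval, every real $F$ of degree at most $D$ satisfies

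$$\Lambda(F^2)\ge-\frac{K^5}{P}\,|\Xi_D|\;\mathbb E_wF^2\ge-Q^{-2D}\,\mathbb E_wF^2, \tag{6}$$

where $w$ is uniform on $W^p$.

*The functional sees almost no violations.* Let $f_i$ indicate the failure of equation $i$, let $M_i$ be its row, and put

$$T_i(w)=Q^2\sin^2\frac{\pi(M_iw-c_i)}Q+\sum_{j:M_{ij}\ne0}\Big(K^3\sin\frac{\pi w_j}Q\Big)^{2D}.$$

Then $T_i\ge f_i$ on $W^p$. Indeed, if some variable of the equation has $|w_j|>Q/K^3$, its term is at least 1. Otherwise $|M_iw-c_i|<Q/2$, and the first term is at least 1 whenever the equation fails.

Let $T=\sum_iT_i$, and note that $T\le Q^D$. Each frequency in the trigonometric expansion of $T$ has $O(1)$ nonzero entries and norm at most $K^2/Q\le\rho$. It is thus its own chosen representative, and $\Lambda(T)=\mathbb E\,T(Y)$. We have $MY-c=-\iota/P$ and

$$(\mathbb E\,Y_j^{2D})^{1/(2D)}\le1+\frac{\sqrt{2D}}{4\pi\sigma}\le K^2/\tau.$$

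Using $|\sin t|\le|t|$ and $Q\tau=K^7$, we obtain

$$\Lambda(T)\le\pi^2/P^2+O(n)(\pi/K^2)^{2D}\le K^{-D}. \tag{7}$$

Each $T_i-f_i$ is the square of a function of $O(1)$ coordinates. Apply $\Lambda$ to the identity

$$\varepsilon=T-\Big(g+\sum_i(T_i-f_i)\Big)-(f-\varepsilon-g).$$

By (5)–(7), $\varepsilon\le K^{-D}+Q^{-2D}(\beta+Q^D)+\beta Q^{-D}\le2\beta K^{-D}$. ∎

## FROM MATRIX FACTORS TO SUMS OF SQUARES

We now encode each variable $w_j$ as a linear function of logarithmically many coordinates. The encoding exploits the insensitivity of integer inner products to small shifts, an idea used by Hatami, Hosseini, and Lovett (2020) for another purpose.

Put $\eta=Q^{-28}$, $H=6Q/\eta$, and $r=\lceil\log_2(12/\eta)\rceil$. A *block* is a pair $(t_0,t)$ with $t\in\{0,1\}^r$ and $t_0$ an integer of absolute value at most $Q+rH$. A *selector* $a\in\{1,\dots,H\}^r$ reads the value $t_0+a\cdot t$ from the block. For a function $F$ on blocks and $w\in W$, let

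$$F_a(w)=\mathbb E_t\,F(w-a\cdot t,\ t),$$

with $t$ uniform. This averages over blocks from which $a$ reads $w$.

### Lemma 4

*There is a list $\mathcal A$ of $K^{O(1)}$ selectors such that, for every $w\in W$ and every $F$ with values in a Euclidean space,*

$$\mathbb E_{a\in\mathcal A}\|F_a(w)-F_a(0)\|^2\le\eta\max\|F\|^2.$$

*Proof.* Assume $\max\|F\|=1$, and put $I_t(k)=F(w-k,t)-F(-k,t)$. The left side equals

$$\mathbb E_{t,t'}\,\mathbb E_a\langle I_t(a\cdot t),I_{t'}(a\cdot t')\rangle.$$

First let $a$ be uniform over all selectors. Pairs with $t=t'$ contribute at most $4\cdot2^{-r}\le\eta/3$. For any other pair, we may assume by symmetry that some coordinate is 1 in $t$ and 0 in $t'$. Average over that coordinate of $a$. The second factor stays fixed and has norm at most 2, while the first telescopes to a vector of norm at most $2|w|/H$. These pairs contribute at most $2Q/H=\eta/3$.

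Now sample $K^{O(1)}$ selectors. By Hoeffding's inequality and a union bound, some sample approximates every probability $\Pr[a\cdot t=k,\ a\cdot t'=k']$ within $\eta/(12(rH+1)^2)$. Using this sample changes the expression by at most $\eta/3$, for all $F$ and $w$ at once. ∎

The next lemma is a transfer principle of the kind cited in the opening, and we do not claim the principle as new. We prove the version needed for this encoding, with exponentially small error. For a function $F$ of $p$ blocks, $a\in\mathcal A^p$, and $w\in W^p$, define $F_a(w)$ by averaging independently in each block. All matrix norms are Frobenius norms.

### Lemma 5

*Let $F$ map $p$-tuples of blocks to positive semidefinite matrices of norm at most $k$. There is an $a\in\mathcal A^p$ with the following property. For every $E\succeq0$, some sum $g$ of squares of functions of degree at most $D$ satisfies*

$$g\le9k\operatorname{tr}E,\qquad|\operatorname{tr}(EF_a(w))-g(w)|\le9k\,Q^{-5D}\operatorname{tr}E\quad\text{on }W^p.$$

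*Proof.* We use a known inequality of the Powers–Størmer type (see Ando, 1988): for $S,S'\succeq0$,

$$\|(S-S')^2\|\le\|S^2-S'^2\|. \tag{8}$$

To verify it, diagonalize $S-S'$, with eigenvalues $\epsilon_j$. The diagonal entries of $S^2-S'^2$ are $\epsilon_j(S+S')_{jj}$, and $(S+S')_{jj}\ge|\epsilon_j|$.

Consider first one block. Let $\zeta(w)\in\mathbb R^W$ have entry 1 at index 0 and entry $Q^{-6}\mathbf 1[w=w']$ at each index $w'\ne0$. Form the row of matrices

$$B_a=\Big[\sqrt{F_a(0)},\ \ \Big(Q^6\big(\sqrt{F_a(w')}-\sqrt{F_a(0)}\big)\Big)_{w'\ne0}\Big],$$

and let $F^\sharp_a=B_a^TB_a\succeq0$. Since $B_a(\zeta(w)\otimes I)=\sqrt{F_a(w)}$,

$$F_a(w)=(\zeta(w)\otimes I)^TF_a^\sharp\,(\zeta(w)\otimes I). \tag{9}$$

By (8),

$$\|F_a^\sharp\|=\|B_aB_a^T\|\le\|F_a(0)\|+Q^{12}\sum_{w'\ne0}\|F_a(w')-F_a(0)\|. \tag{10}$$

Apply this operation to the first block with the others fixed, then to the second block of the resulting function, and so on. After $j$ steps we have a positive semidefinite matrix depending on $a_1,\dots,a_j$ and on the remaining blocks. Let $N_j$ be the maximum, over the remaining blocks, of its root mean square norm over $a_1,\dots,a_j$.

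At the next step, regard the whole array indexed by $a_1,\dots,a_j$ as one Euclidean vector with the root mean square norm. Lemma 4, (10), and the triangle inequality give

$$N_{j+1}\le(1+Q^{13}\sqrt\eta)\,N_j=(1+1/Q)\,N_j.$$

Hence $N_p\le3k$, and for some $a$ the final matrix $F_a^\sharp$ has norm at most $3k$.

Identity (9) is linear in $F^\sharp_a$, so it survives averaging over later blocks. It therefore holds for the final matrix, with $\zeta(w)$ replaced by the tensor product $\boldsymbol\zeta(w)$ of the vectors $\zeta(w_j)$. Consequently $\operatorname{tr}(EF_a(w))=\Phi(\boldsymbol\zeta(w))$ for a positive semidefinite quadratic form $\Phi$ whose eigenvalues are at most $3k\operatorname{tr}E$.

Split $\boldsymbol\zeta=\boldsymbol\zeta'+\boldsymbol\zeta''$, where $\boldsymbol\zeta'$ keeps the entries whose index in $W^p$ has at most $D$ nonzero positions. These entries have degree at most $D$ in $w$. Moreover,

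$$\|\boldsymbol\zeta\|^2\le(1+Q^{-12})^p\le2,\qquad\|\boldsymbol\zeta''\|^2\le\sum_{j>D}(pQ^{-12})^j\le Q^{-10D}.$$

Then $g=\Phi(\boldsymbol\zeta')$ is a sum of squares of the required degree. It is at most $6k\operatorname{tr}E$, and it differs from $\Phi(\boldsymbol\zeta)$ by at most $3k\operatorname{tr}E\cdot2\sqrt2\,Q^{-5D}$. ∎

## THE DATA SET AND THE PROOF OF THEOREM 2

*The points.* The weighting vector $x$ has coordinates $(t_{j0},t_j)\in\mathbb R^{1+r}$ for $j=1,\dots,p$, together with $y_0,\dots,y_{\ell+1}$. For each row $i$ of $M$, and each choice of selectors $a_j\in\mathcal A$ at its nonzero positions, define

$$L_{i,a}(x)=\sum_jM_{ij}(t_{j0}+a_j\cdot t_j)-c_iy_{\ell+1}.$$

Group 2 consists of the coefficient vectors of the forms

$$y_0+L_{i,a},\qquad y_0-L_{i,a},\qquad y_k-Ky_{k-1}\quad(1\le k\le\ell+1). \tag{11}$$

Group 1 consists of their negatives.

The dimension is $\Theta(\ell\log^2\ell)$. The rows of $M$ have bounded support, so the number of points is $K^{O(1)}$, as are their coordinates. For a given large $d$, take the largest $\ell$ that fits and pad with zero coordinates. Then $d=\Theta(\ell\log^2\ell)$.

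In the sum of the forms (11), the terms $L_{i,a}$ cancel. So $A_0x$ is a combination, with positive coefficients, of $y_0$ and the forms $y_k-Ky_{k-1}$. In particular $A_0\ne0$, and property 1 holds.

*The costs.* For $a\in\mathcal A^p$, let $h^a$ assign cost 1 to the points of both groups that arise from $L_{1,a},\dots,L_{n,a}$ or from the last family in (11). All other costs are 0.

Suppose a hyperplane correctly classifies every point of cost 1. Each such Group 2 point has $A_ix\ge b$, and its negative gives $-A_ix\le b$. Hence $A_ix\ge0$. It follows that

$$|L_{i,a}(x)|\le y_0,\qquad0\le y_0\le\dots\le y_{\ell+1},\qquad y_{\ell+1}\ge K^{\ell+1}y_0.$$

By (4), $\sum_i\lambda_iL_{i,a}(x)=-y_{\ell+1}/P$. Since $0\le\lambda_i\le1$, this gives $y_{\ell+1}\le nPy_0$. But $nP<K^{\ell+1}$, so every $y_k$ is zero, contrary to (N). Thus $\mathrm{IP}(h^a)\ge1$.

*The hyperplanes.* Given a $p$-tuple $X$ of blocks, use it for the $t$ coordinates, and set $y_k=(2K)^{k-\ell-1}$ and $b=0$. The forms $y_k-Ky_{k-1}$ are positive and $0<y_0<1$, so a positive rescaling satisfies (N).

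Before rescaling, each $L_{i,a}(x)$ is an integer. If it is zero, its four points are correctly classified. Otherwise exactly two are misclassified. The misclassification vector $z^X\in Z$ therefore satisfies

$$h^a\cdot z^X=2f(w(a,X)), \tag{12}$$

where $w(a,X)$ lists the values that $a$ reads from $X$.

*Factorization.* Let $R$ be a relaxation of size $s$, and put $2\varepsilon=\min_a\inf_{z\in R}h^a\cdot z$. We may assume $\varepsilon>0$. We use the factorization argument of Yannakakis (1991) and Gouveia, Parrilo, and Thomas (2013), followed by a rescaling like that of Briët, Dadush, and Pokutta (2015).

By convexity, the range of a feasible matrix $S(z,y)$ of maximum rank contains the ranges of all feasible matrices. Add the linear equations confining $S$ to this range, and restrict the matrices to it. The description is now strictly feasible. Semidefinite duality gives $E'_a\succeq0$ and constants $\epsilon_a\ge0$ such that

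$$\tfrac12h^a\cdot z-\varepsilon=\operatorname{tr}(E_a'S(z,y))+\epsilon_a$$

at all feasible points. Choose a feasible lift of each $z^X$ and append one diagonal entry for the constant. By (12), we obtain positive semidefinite matrices of order at most $s+1$ with

$$f(w(a,X))-\varepsilon=\operatorname{tr}(E_aF(X)). \tag{13}$$

Restrict to the span of the ranges of the $F(X)$, and choose a convex combination $\bar F$ of them with maximum determinant. A congruence, applied inversely to the $E_a$, preserves (13) and makes $\bar F=I$. Differentiating the determinant toward $F(X)$ gives $\operatorname{tr}F(X)\le s+1$, so $\|F(X)\|\le s+1$. Also $\operatorname{tr}E_a=\operatorname{tr}(E_a\bar F)\le n$, by (13).

*The bound.* Take the $a$ supplied by Lemma 5. Averaging (13) gives $\operatorname{tr}(E_aF_a(w))=f(w)-\varepsilon$ on $W^p$. Lemma 5 with $E=E_a$ now supplies the hypotheses of Lemma 3 with $\beta=9(s+1)n$. Therefore

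$$2\varepsilon\le36(s+1)nK^{-D}\le72\,s\,K^{1-D}.$$

Since $D\log K=\Theta(\ell\log\ell)=\Theta(d/\log d)$, property 2 follows. ∎

The proof does not depend on how ties are treated. The hyperplanes defining $z^X$ pass through no data point. Moreover, the points selected by $h^a$ cannot be strictly separated by any hyperplane, whether or not it satisfies (N), because strict separation would force $y_0>0$.

### Corollary

*Consider integer data sets in dimension $d$ with $A_0\ne0$ and with the number of points and the absolute coordinates at most $d^{C_0}$. For large $d$, the worst-case value of the least attainable product of size and gap lies between $2^{c_0d/\log d}$ and $2^{O(d\log d)}$. Glover's relaxation $R_\delta$ achieves the upper bound. On the data of Theorem 2, every relaxation of size at most $2^{c_0d/(2\log d)}$ has gap at least $2^{c_0d/(2\log d)}$.*

*Proof.* For these data $3m\delta^2=2^{O(d\log d)}$. Combine Theorems 1 and 2. ∎

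## CONCLUSIONS

The large constant in the IP discriminant model reflects a difficulty shared by all small cost-independent linear and semidefinite formulations. In the worst case, neither auxiliary variables nor point-specific constants nor cuts chosen in advance can remove it. The same holds for any lift-and-project hierarchy whose $k$th level has size $(m+d)^{O(k)}$: on our data its gap remains $2^{\Omega(d/\log d)}$ through $\Omega(d/\log^2d)$ levels.

Three limits of the result should be kept in view. The data sets are specially constructed, with random choices, and say nothing about typical data. The relaxation is fixed before the costs are known, so branching and cuts generated for a particular objective are not covered. Some restriction of this kind is necessary, since the single cut $h\cdot z\ge\mathrm{IP}(h)$ closes the gap for one given $h$. Finally, the upper and lower exponents differ by a factor of order $\log^2d$, and the exact order remains open.
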